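# Sharp Limits on the Value of Orthounimodality in Risk-Constrained Optimal Power Flow with Uncorrelated Errors

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Distributionally robust optimal power flow uses unimodality to reduce the safety margins required by moment information alone. With $k$ uncertain injections and the mean at the mode, the standard multivariate model ($\alpha$-unimodality with $\alpha=k$) saves only $O(1/k^2)$ of the Conditional Value-at-Risk (CVaR) margin. We determine how much more can be saved if the joint density is orthounimodal, i.e., decreases along every coordinate. For uncorrelated errors with the mean at the mode, this assumption reduces the squared margin of an individual constraint by a fraction between $\omega/16$ and $\omega$, where $\omega$ is the largest variance share of a single error. For the total of $k$ such errors with equal variances, at a fixed risk level, the fraction is $(c_*+o(1))/k$ for an explicit constant $c_*\approx0.486$. Also requiring convex level sets raises the constant to at most $1/2$. The savings are achieved by second-order cone constraints, and the matching examples are built from differences of simplices. The examples also show that the common choice $\alpha=1$ can be unsafe for single-peaked densities with unimodal, uncorrelated components.**

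## I. INTRODUCTION

Optimal power flow with uncertain renewables keeps safety margins on reserves and line flows, e.g., [1]. These margins can be sized using the Conditional Value-at-Risk (CVaR) [2]. If only the mean and covariance of the forecast errors are known, the worst-case CVaR is tractable [3], [4]. However, it is determined by a two-point distribution, which motivates adding shape information.

Li, Jiang, and Mathieu [5] added $\alpha$-unimodality [6] to risk-constrained optimal power flow (RCOPF), building on [7], [8], and derived conservative and relaxed approximations. They later obtained an exact reformulation [9], so further savings must come from a stronger assumption. For $k$ errors, [5] suggests $\alpha=k$ when the joint distribution is unimodal and $\alpha=1$ when each component is unimodal. The second choice is also used for large networks in [10]. The first saves only $O(1/k^2)$ of the margin when the mean is at the mode. The second saves a fixed fraction, but it forces every linear combination of the errors to be unimodal.

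A natural way to improve on $\alpha=k$ is orthounimodality, which implies both $k$-unimodality and unimodality of each component. Lam, Liu, and Zhang [11] introduced it into distributionally robust optimization for tail estimation. They gave a Choquet representation in every dimension and a finite reduction in dimension two. Sums with prescribed unimodal marginals have also been studied, e.g., [12], but without shape or covariance constraints on the joint distribution. To our knowledge, the value of orthounimodality under moment information has not been quantified.

In this paper, we quantify it through the fraction $\Delta$ by which the squared margin decreases. For uncorrelated errors with the mean at the mode, we determine $\Delta$ within a factor of 16 for every individual constraint, dimension, and risk level. For the total of $k$ such errors with equal variances, we prove that $k\Delta\to c_*\approx0.486$ at each fixed risk level. Hence, the $O(1/k^2)$ saving can be improved to about $0.243/k$ of the reserve capacity, and no further under this assumption. Convex level sets improve it to at most about $0.25/k$. For the same total, $\Delta\le1/(k+1)$ even if all means are shifted from the mode by a common amount smaller than one standard deviation.

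Section II recalls the relevant RCOPF constraints, and Section III defines the ambiguity sets. Section IV derives conservative approximations for arbitrary moments. Section V constructs the matching distributions. Section VI evaluates the bounds on an example, and Section VII concludes.

## II. RISK-CONSTRAINED OPTIMAL POWER FLOW

Let $\xi\in\mathbb R^k$ be the vector of wind forecast errors and $x$ the design variable. In the RCOPF problem of [5], each uncertain line, generator, or reserve limit has the form
$$y_0(x)+y(x)^T\xi\le0,\tag{1}$$
where $y_0$ and $y$ are affine.

Generator $g$ compensates a share $\varphi_g\ge0$ of the total error, with $\sum_g\varphi_g=1$. Its down reserve limit is $\varphi_g\mathbf 1^T\xi\le R_g^{dn}$. When each limit is replaced by a worst-case CVaR constraint, the total down reserve requirement is therefore the worst-case CVaR of $\mathbf 1^T\xi$. Up reserves correspond to $y=-\mathbf 1$, and line limits to more general vectors $y$.

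## III. DISTRIBUTIONALLY ROBUST RISK CONSTRAINTS

### A. Conditional Value-at-Risk and Quantization

For $\epsilon\in(0,1)$, let
$$\mathrm{CVaR}_\epsilon(X)=\inf_{\beta}\Big\{\beta+\frac1\epsilon\mathbb E[X-\beta]^+\Big\},\qquad \kappa=\sqrt{\frac{1-\epsilon}{\epsilon}}.$$
CVaR is at least $\mathbb E[X\mid A]$ for every event $A$ of probability $\epsilon$, with equality for an upper tail event. It is $(1/\epsilon)$-Lipschitz in $L^1$ and does not increase under conditional expectation.

*Definition 3.1:* Two-level quantization error [13]. For $X$ with finite variance,
$$D(X):=\inf_{a\le b}\mathbb E\min\{(X-a)^2,(X-b)^2\}.$$

*Lemma 3.1:* If $X$ has a density and finite variance, then
$$\mathrm{CVaR}_\epsilon(X)\le\mathbb EX+\kappa\sqrt{\mathrm{Var}\,X-D(X)}.\tag{2}$$
If the density is at most $1/\ell$, then $D(X)\ge\ell^2/48$.

*Proof:* Let $A$ be the upper tail event of probability $\epsilon$, and set $b=\mathbb E[X\mid A]$ and $a=\mathbb E[X\mid A^c]$. Then $\mathrm{CVaR}_\epsilon(X)-\mathbb EX=(1-\epsilon)(b-a)$. The law of total variance gives $\mathrm{Var}\,X\ge\epsilon(1-\epsilon)(b-a)^2+D(X)$, which proves (2).

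For the second claim, $X$ is within distance $t$ of a given two-point set with probability at most $4t/\ell$. Hence, $D(X)\ge\int_0^{\ell/4}2t(1-4t/\ell)\,dt=\ell^2/48$. ■

Let $E_1,E_2$ be independent standard exponential variables. We define
$$c_*:=\inf_{u,v>0}\frac{D(vE_2-uE_1)}{2uv}.\tag{3}$$
The density of $vE_2-uE_1$ is at most $1/(u+v)$, so $c_*\ge1/24$. Taking $u=v=1$ and the levels $\pm1$ gives $c_*\le1/2$. The proofs use no other estimates of $c_*$.

By scaling and reflection, we may take $u=1$, $v=r$, and a quantization threshold $t\ge0$. This gives
$$c_*=\inf_{r>0,\ t\ge0}\frac1{2r}\Big[1+r^2-\frac{p(1+t)^2}{1-p}\Big],\qquad p=\frac{re^{-t/r}}{1+r}.$$
Numerically, $c_*\approx0.486$, at $r\approx1.36$ and $t\approx0.93$.

### B. Distributionally Robust CVaR Constraints

We place the mode at the origin and write $\mu=\mathbb E\xi$, $S=\mathbb E\xi\xi^T$, and $\Gamma=S-\mu\mu^T\succ0$.

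*Definition 3.2:* Unimodality [6], [11]. A random vector is $\alpha$-unimodal if it is distributed as $U^{1/\alpha}Z$, with $U$ uniform on $[0,1]$ and independent of $Z$. It is orthounimodal if it has a density $f$ such that $f(z')\ge f(z)$ whenever each $z_i'$ lies between $0$ and $z_i$.

Among the distributions with moments $(\mu,S)$, let $\mathcal P_\alpha$ contain the $\alpha$-unimodal ones and $\mathcal P_O$ the orthounimodal ones. Let $\mathcal P_{OC}$ contain those whose orthounimodal density also has convex level sets $\{f\ge t\}$. A density that is nonincreasing along rays is $k$-unimodal [6], so $\mathcal P_{OC}\subseteq\mathcal P_O\subseteq\mathcal P_k$. Orthounimodality is preserved by mixtures, independent products, coordinate marginals, and nonzero rescaling of coordinates.

For a nonempty ambiguity set $\mathcal P$ and $y\ne0$, define $\Delta(y)\in[0,1]$ by
$$\rho(y):=\sup_{\mathbb P\in\mathcal P}\mathrm{CVaR}_\epsilon(y^T\xi)=y^T\mu+\kappa\sqrt{(1-\Delta(y))\,y^T\Gamma y}.\tag{4}$$
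Subscripts on $\Delta$ identify the ambiguity set. The distributionally robust CVaR (DR-CVaR) version of (1) is
$$y_0(x)+\rho(y(x))\le0.\tag{5}$$

Moment information alone gives $\Delta=0$ [4]. Thus, shape information saves the fraction $1-\sqrt{1-\Delta}\approx\Delta/2$ of the margin above the mean. For $\mu=0$, the relaxation in [5, Theorem 5.2], which replaces $U^{1/\alpha}$ by its mean, gives
$$\Delta_\alpha(y)\le\frac1{(\alpha+1)^2}.\tag{6}$$
For $\epsilon\le1/2$, a unimodal variable with mean zero and unit variance has CVaR at most $\sqrt{8/(9\epsilon)-1}$ (see [14, Section 4.3]). Under $\mathcal P_1$, every $y^T\xi$ is unimodal, and so
$$\Delta_1(y)\ge\frac1{9(1-\epsilon)}\qquad(\epsilon\le1/2).\tag{7}$$

## IV. CONSERVATIVE APPROXIMATIONS

By (2), it suffices to show that $y^T\xi$ cannot be close to a two-point variable. We give two bounds of this kind. The first is explicit, and the second has the optimal leading constant. Throughout, $C$ denotes an absolute constant that may change between lines.

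*Theorem 4.1:* If $\xi$ is orthounimodal with second moment matrix $S$, then, for all $y$,
$$D(y^T\xi)\ge\frac1{16}\max_iy_i^2S_{ii}.$$

*Proof:* Fix $a$, $b$, and $i$ with $y_i\ne0$. Given the other coordinates and the sign of $\xi_i$, the variable $|y_i\xi_i|$ has a nonincreasing density. It is therefore a mixture of uniform distributions on intervals $(0,\ell)$. Each has second moment $\ell^2/3$ and, by Lemma 3.1, quantization error at least $\ell^2/48$. Averaging completes the proof. ■

*Theorem 4.2:* Let $z\in\mathbb R^k$ be orthounimodal with finite second moments, and let $X=\mathbf 1^Tz$. Then,
$$\mathbb E\|z\|^2\le\Big(\frac1{c_*}+Ck^{-1/5}\Big)kD(X)+2k^{-4/5}\,\mathbb EX^2.\tag{8}$$

The proof moves the positive and the negative coordinates along separate vector fields. Monotonicity of the density then forces $X$ to fluctuate at least as much as a difference of two exponential variables. We make this precise with three lemmas. Fix $a\le b$ and write $d(s)=\min\{|s-a|,|s-b|\}$.

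*Lemma 4.1:* Let $f\ge0$ be nonincreasing in each coordinate on $(0,\infty)^k$, with $\int(1+\|z\|^2)f<\infty$. Let $F$ be a vector field with $F_i\ge0$ and $|\partial_iF_i|=O(1+\|z\|^2)$. On each line parallel to axis $i$, suppose that $F_i\to0$ as $z_i\to0$, and that $F_i$ is locally Lipschitz apart from locally finitely many downward jumps. Then $\int f\operatorname{div}F\ge0$.

*Proof:* Write $f=\int_0^\infty1_{\{f>t\}}\,dt$. For almost every $t$ and almost every line parallel to axis $i$, the set $\{f>t\}$ meets the line in a bounded interval with endpoints $0$ and $\ell$, or not at all. On this interval, $\int_0^\ell\partial_iF_i\ge F_i(\ell-)\ge0$. Apply Fubini's theorem and sum over $i$. ■

The next lemma uses solutions of the standard Stein equation for the exponential distribution. Its main point is that they can be joined so as to remain nonnegative.

*Lemma 4.2:* For $u,v>0$, there are $s_0\in\mathbb R$ and functions $\psi_+,\psi_-\ge0$, continuously differentiable away from $s_0$, such that $\psi_+=0$ on $(s_0,\infty)$, $\psi_-=0$ on $(-\infty,s_0)$, and, for $s\ne s_0$,
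$$\psi_+'+\frac{\psi_+}u-\psi_-'+\frac{\psi_-}v=d^2-2c_*uv,\tag{9}$$
$$\psi_+\le2u(d^2+2u^2),\qquad\psi_-\le2v(d^2+2v^2).\tag{10}$$
In particular, $|\psi_\pm'|\le C(d^2+u^2+v^2)$.

*Proof:* Let $c=2c_*uv\le uv$ and
$$H_+(s)=\mathbb E\,d^2(s-uE_1)-c,\qquad H_-(s)=\mathbb E\,d^2(s+vE_2)-c.$$
Differentiation gives $H_++uH_+'=H_--vH_-'=d^2-c$. The law of $vE_2-uE_1$ is the mixture of the laws of $-uE_1$ and $vE_2$ with weights proportional to $u$ and $v$. Hence, (3) gives
$$uH_++vH_-\ge0.\tag{11}$$

We claim that there are no $s_1\le s_2$ with $H_+(s_1)<0$ and $H_-(s_2)<0$. Suppose otherwise. By reflection, we may assume $v\ge u$. Let $t=(a+b)/2$. If $s_2\ge t$, then $H_-(s_2)=\mathbb E(s_2+vE_2-b)^2-c\ge v^2-c\ge0$. Thus, $s_2<t$.

On $(-\infty,t]$, we have $H_+(s)=(s-u-a)^2+u^2-c$. By (11), $H_+(s_2)>0>H_+(s_1)$, which forces $s_2>a+u$. Set $\delta=(s_2-a)/v>u/v$ and $\tau=(t-s_2)/v>0$. Since $d^2(s)=(s-a)^2-2(b-a)(s-t)^+$,
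$$\frac{H_-(s_2)+c}{v^2}=(\delta+1)^2+1-4(\delta+\tau)e^{-\tau}.$$
We distinguish two cases:

1) If $\delta\ge1$, then $(\delta+\tau)e^{-\tau}\le\delta$. The right-hand side is at least $(\delta-1)^2+1\ge u/v$.
2) If $\delta<1$, then $(\delta+\tau)e^{-\tau}\le e^{\delta-1}\le(1+\delta^2)/2$. The right-hand side is at least $2\delta-\delta^2\ge u/v$.

Both give $H_-(s_2)\ge uv-c\ge0$, a contradiction.

The sets $\{H_\pm<0\}$ are bounded, so the claim yields $s_0$ with $H_+\ge0$ on $(-\infty,s_0]$ and $H_-\ge0$ on $[s_0,\infty)$. Take $\psi_+=uH_+1_{\{s<s_0\}}$ and $\psi_-=vH_-1_{\{s>s_0\}}$. Then (9) holds, and (10) follows because $d$ is 1-Lipschitz and $\mathbb EE_1^2=2$. ■

Now let $z$ be as in Theorem 4.2. Fix an open orthant with $m$ positive and $n=k-m$ negative coordinates. We use their absolute values $p_1,\dots,p_m$ and $q_1,\dots,q_n$ as coordinates. Let $\mathbb E'$ denote integration against the density over this orthant, and abbreviate $d=d(X)$. Define
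$$N=\sum_jq_j,\quad Q=\sum_jq_j^2,\quad u=\frac1m\sum_ip_i,\quad v=\frac Q{2N},\quad w=\frac vN\le\frac12.$$
Then $X=mu-N$. We set $u=0$ if $m=0$, and $v=0$ if $n=0$.

For $m\ge1$, let the field $V_+$ have components $p_i/m$ in the $p$-coordinates and zero in the others. For $n\ge1$, let $V_-$ have components $q_j^2/(2N)$ in the $q$-coordinates and zero in the others. With $g=\sum_jq_j^3/(NQ)$, direct calculation gives
$$\begin{aligned}V_+\!\cdot\!\nabla X&=u,&\operatorname{div}V_+&=1,&V_+\!\cdot\!\nabla\log u&=1/m,\\V_-\!\cdot\!\nabla X&=-v,&\operatorname{div}V_-&=1-w,&V_-\!\cdot\!\nabla\log v&=g-w.\end{aligned}\tag{12}$$
Since $Q^2/N\le\sum_jq_j^3\le Q^{3/2}$, we have $2w\le g\le\sqrt{2w}$. Therefore,
$$0\le V_-\!\cdot\!\nabla\log v\le\sqrt{2w}\le1,\qquad V_-\!\cdot\!\nabla\log w=g-2w\ge0.\tag{13}$$

*Lemma 4.3:* We have $\mathbb E'u^2\le972\,\mathbb E'd^2$ and $\mathbb E'v^2\le972\,\mathbb E'd^2$.

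*Proof:* Let $(V,r,\iota)$ be $(V_+,u,1)$ or $(V_-,v,-1)$. By (12) and (13), $V\cdot\nabla X=\iota r$, $\operatorname{div}V\le1$, and $0\le V\cdot\nabla r\le r$. For $\lambda=1/18$, define
$$G(X,r)=r\sum_{t\in\{a,b\}}\min\big\{[\lambda r+\iota(t-X)]^+,\,2\lambda r\big\}.$$
Almost everywhere, $0\le G\le4\lambda r^2$, $0\le\partial_rG\le8\lambda r$, and $\iota\,\partial_XG\le-r1_{\{d<\lambda r\}}$. It follows that
$$\operatorname{div}(GV)\le12\lambda r^2-r^21_{\{d<\lambda r\}}.$$
Lemma 4.1 applies to $GV$ and gives $\mathbb E'[r^21_{\{d\ge\lambda r\}}]\ge(1-12\lambda)\mathbb E'r^2$. Hence, $\mathbb E'd^2\ge\lambda^2(1-12\lambda)\mathbb E'r^2=\mathbb E'r^2/972$. ■

*Proof of Theorem 4.2:* Let $\eta=k^{-1/5}$. We show that, on every orthant,
$$\mathbb E'Q\le\Big(\frac m{c_*}+C\eta k\Big)\mathbb E'd^2+\frac{\mathbb E'X^2}{\eta k}.\tag{14}$$
This is trivial for $n=0$, so assume $n\ge1$. Let $\theta(w)$ equal $1$ for $w\le\eta^4$, equal $0$ for $w\ge2\eta^4$, and be linear in between.

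We have the two identities $Q=2muv-2vX$ and $Q=2v^2/w$. Apply the first to $\theta Q$ and the second to $(1-\theta)Q$. Since $\eta^{-4}=\eta k$,
$$Q\le2m\theta uv+2v|X|+2\eta kv^2\le2m\theta uv+3\eta kv^2+\frac{X^2}{\eta k}.\tag{15}$$
If $m<\eta^{-2}$, then $m\le\eta k$, and (14) follows from (15) and Lemma 4.3. If $m\ge\eta^{-2}$, it follows in the same way once we prove
$$2\,\mathbb E'[\theta uv]\le(1/c_*+C\eta)\,\mathbb E'd^2.\tag{16}$$

For $h\in\mathbb Z$, let $r_h=e^{h\eta}$ and $\chi_h(r)=[1-|\eta^{-1}\log r-h-1|]^+$. These functions sum to one, and $\chi_h$ is supported on $[r_h,e^{2\eta}r_h]$. Also, $\sum_h|r\chi_h'(r)|\le2/\eta$ almost everywhere. Let $\psi_\pm^{hl}$ be the functions of Lemma 4.2 for the parameters $(r_h,r_l)$. Define
$$\Phi_\pm=\theta(w)\sum_{h,l}\chi_h(u)\chi_l(v)\psi_\pm^{hl}(X),\qquad F=\frac{\Phi_+}uV_++\frac{\Phi_-}vV_-.$$

We check the assumptions of Lemma 4.1. By (10), $\Phi_+/u$ and $\Phi_-/v$ are $O(1+\|z\|^2)$, so each component of $F$ tends to zero with its coordinate. Increasing $p_i$ increases $X$, and increasing $q_j$ decreases $X$, so all jumps are downward. The quantities
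$$u\,\partial_{p_i}\frac{p_i}{mu},\quad u\,\partial_{p_i}\log u,\quad v\,\partial_{q_j}\frac{q_j^2}Q,\quad v\,\partial_{q_j}\log v,\quad v\,\partial_{q_j}\log w$$
are at most $2$ in absolute value. Together with the bounds of Lemma 4.2, this gives $|\partial_iF_i|=O(1+\|z\|^2)$ for fixed $k,a,b$.

By (12) and (13), $\operatorname{div}(V_+/u)\le1/u$ and $\operatorname{div}(V_-/v)\le1/v$. We bound the terms of $\operatorname{div}F$ in three groups:

1) The terms in which neither $\theta$ nor a function $\chi$ is differentiated sum to at most
$$\theta\sum_{h,l}\chi_h(u)\chi_l(v)\Big[(\psi_+^{hl})'+\frac{\psi_+^{hl}}u-(\psi_-^{hl})'+\frac{\psi_-^{hl}}v\Big].$$
In each nonzero term, $e^{-2\eta}u\le r_h\le u$ and $e^{-2\eta}v\le r_l\le v$. By (9), the sum is at most $\theta(d^2-2c_*e^{-4\eta}uv)$.

2) The term containing $\theta'$ is nonpositive, because $\theta'\le0$, $V_+\cdot\nabla w=0$, and $V_-\cdot\nabla w\ge0$.

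3) By (10), (12), and (13), the terms containing a derivative of $\chi$ sum to at most
$$\frac4{\eta m}(d^2+2u^2)+\frac{4\theta\sqrt{2w}}\eta(d^2+2v^2)\le16\eta(d^2+u^2+v^2).$$

Lemmas 4.1 and 4.3 now give $2c_*e^{-4\eta}\mathbb E'[\theta uv]\le(1+C\eta)\mathbb E'd^2$. This proves (16), and hence (14).

Applying (14) to $-z$ and the levels $-b,-a$ gives the same bound for $\mathbb E'\sum_ip_i^2$, with $n$ in place of $m$. Add the two bounds, sum over the orthants, and take the infimum over $a,b$. ■

Both theorems lead to a single second-order cone constraint.

*Corollary 4.1:* Suppose $\mathcal P_O\ne\emptyset$. Let $\pi$ be a probability vector, and let $c_k=(1/c_*+Ck^{-1/5})^{-1}$ with $C$ from (8). Let $\widehat\Gamma$ be either of
$$\Gamma-\frac1{16}\operatorname{diag}(\pi_iS_{ii}),\qquad\Gamma-\frac{c_k}k\Big(\operatorname{diag}(S_{ii})-2k^{-4/5}S\Big).$$
Then $\widehat\Gamma\succeq0$, and the DR-CVaR constraint (5) over $\mathcal P_O$ holds whenever
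$$y_0(x)+\mu^Ty(x)+\kappa\,\|\widehat\Gamma^{1/2}y(x)\|\le0.\tag{17}$$

*Proof:* For every distribution in $\mathcal P_O$, we have $0\le y^T\Gamma y-D(y^T\xi)\le y^T\widehat\Gamma y$. For the first matrix, this follows from Theorem 4.1. For the second, apply Theorem 4.2 to $z_i=y_i\xi_i$ when all $y_i\ne0$, and extend by continuity in $y$. Now use (2). ■

For $\mu=0$, $\Gamma=\sigma^2I$, and $y=\mathbf 1$, the first matrix gives $\Delta_O\ge1/(16k)$. By (6), it requires strictly less reserve than the exact $\alpha=k$ model for every $k\ge14$.

## V. LOWER BOUNDS

In this section, we construct distributions that limit any further improvement. For $P,N\ge0$, let
$$K(P,N)=\Big\{z\in\mathbb R^k:\ \sum_iz_i^+\le P,\ \ \sum_iz_i^-\le N\Big\}.$$
This polytope is a Minkowski difference of two simplices, and its uniform distribution is orthounimodal. Its intersection with each orthant is a product of two simplices. These bodies and this decomposition are well known in convex geometry, see [15] and [16, Lemma 2.4]. We use the fact that the sum of all coordinates fluctuates only as much as a single one.

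*Lemma 5.1:* Let $z$ be uniform on $K(P,N)$, where $P+N>0$. Set $s=P-N$, $X=\mathbf 1^Tz$, and $\nu=\nu(P,N)=\mathrm{Var}\,X$. Then,
$$\mathbb Ez_i=\frac s{k+1},\qquad\mathrm{Var}\,z_i=\nu,\qquad\mathrm{Cov}(z_i,z_j)=-\frac\nu k\quad(i\ne j).$$
Moreover,
$$\nu(P,0)=\nu(0,P)=\frac{kP^2}{(k+1)^2(k+2)},\qquad\nu(P,N)\le\frac{4(P+N)^2}{(k+1)^2}.\tag{18}$$

*Proof:* Let $z_0=s-X$. Then
$$\sum_{i=0}^kz_i^+=\max\Big\{\sum_{i=1}^kz_i^+,\ s+\sum_{i=1}^kz_i^-\Big\}.$$
Hence, $(z_0,\dots,z_k)$ is uniform on $\{\sum_{i=0}^kz_i=s,\ \sum_{i=0}^kz_i^+\le P\}$. It is exchangeable and has a constant sum, which gives the three moment identities. If $N=0$, then $z_0/P$ has the $\mathrm{Beta}(1,k)$ law. This and reflection give the equalities in (18), and also the inequality when $PN=0$.

Let $P,N>0$. Write $z_0=\zeta_+-\zeta_-$, with the nonnegative slacks $\zeta_+=P-\sum_{i\ge1}z_i^+$ and $\zeta_-=N-\sum_{i\ge1}z_i^-$. The number $m$ of positive coordinates of $z$ has probabilities
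$$p_m\propto\binom km^2P^mN^{k-m}.\tag{19}$$
Since $p_m\big(\frac{k-m}{m+1}\big)^2=\frac NPp_{m+1}$, we have $\mathbb E\big(\frac{k-m}{m+1}\big)^2\le N/P$. It follows that $\mathbb E\big(\frac{k+1}{m+1}\big)^2\le2(1+N/P)$.

Given $m$, the second moment of $\zeta_+$ is $2P^2/((m+1)(m+2))$. Thus, $\mathbb E\zeta_+^2\le4P(P+N)/(k+1)^2$. Adding the symmetric bound for $\zeta_-$ and using $z_0^2\le\zeta_+^2+\zeta_-^2$ completes the proof. ■

Mixing two of these distributions cancels their negative correlation and leaves the total error close to a two-point variable.

*Theorem 5.1:* Let $\Gamma=\sigma^2I$ and $\mu=\bar\mu\mathbf 1$ with $|\bar\mu|<\sigma$. For all $k\ge1$ and $\epsilon\in(0,1)$, there is a distribution in $\mathcal P_O$ with
$$\mathrm{CVaR}_\epsilon(\mathbf 1^T\xi)\ge k\bar\mu+\kappa\sigma\sqrt k\,\sqrt{\frac k{k+1}}.\tag{20}$$
Hence, $\Delta_O(\mathbf 1)\le1/(k+1)$. The distribution can be chosen in $\mathcal P_{OC}$ if
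$$(k+1)\Big(1-\frac{\bar\mu^2}{\sigma^2}\Big)>2+\frac{16}{1-\epsilon}.\tag{21}$$

*Proof:* Let $\tau=\sigma/\sqrt{k+1}$, $h_1=\bar\mu-\tau/\kappa$, $h_2=\bar\mu+\tau\kappa$, and $s_j=(k+1)h_j$. With weights $1-\epsilon$ and $\epsilon$, the values $h_1,h_2$ have mean $\bar\mu$ and variance $\tau^2$.

Mix the uniform distributions on $K(P_1,N_1)$ and $K(P_2,N_2)$ with these weights, where $P_j-N_j=s_j$. Let $\bar\nu=(1-\epsilon)\nu(P_1,N_1)+\epsilon\,\nu(P_2,N_2)$, with $\nu(0,0)=0$. By Lemma 5.1,
$$\mathbb E\xi_i=\bar\mu,\qquad\mathrm{Var}\,\xi_i=\tau^2+\bar\nu,\qquad\mathrm{Cov}(\xi_i,\xi_j)=\tau^2-\bar\nu/k.$$
The moments are therefore correct if $\bar\nu=k\tau^2$. The second component has probability $\epsilon$ and conditional mean total $kh_2$, which is the right-hand side of (20).

It remains to choose the radii. Take $(P_j,N_j)=(s_j^++\lambda,\ s_j^-+\lambda)$. At $\lambda=0$, (18) gives
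$$\bar\nu=\frac k{k+2}(\bar\mu^2+\tau^2)<k\tau^2.$$
The function $\bar\nu$ is continuous in $\lambda$, and $\bar\nu/\lambda^2\to\nu(1,1)>0$ as $\lambda\to\infty$. Hence, some $\lambda>0$ gives $\bar\nu=k\tau^2$.

The density has convex level sets if the two polytopes are nested. This already holds if $s_1s_2\ge0$. If $s_1<0<s_2$, take instead
$$(P_1,N_1)=(\lambda,\ |s_1|+\lambda),\qquad(P_2,N_2)=(s_2-s_1+\lambda,\ |s_1|+\lambda).$$
At $\lambda=0$, we have $P_2+N_2\le2(s_2-s_1)=2(k+1)\tau/\sqrt{\epsilon(1-\epsilon)}$. By (18) and (21),
$$\bar\nu\le\bar\mu^2+\tau^2+\frac{16\tau^2}{1-\epsilon}<k\tau^2.$$
The same continuity argument applies. ■

For $\bar\mu=0$ and $\epsilon=5\%$, condition (21) holds for all $k\ge18$. We next treat arbitrary weights, such as those of line flows.

*Theorem 5.2:* Let $\mu=0$ and $\Gamma=\operatorname{diag}(\sigma_i^2)$. For $y\ne0$, let $\omega=\max_iy_i^2\sigma_i^2/(y^T\Gamma y)$. Then, for all $k$ and $\epsilon$,
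$$\omega/16\le\Delta_O(y)\le\omega.$$

*Proof:* The first inequality follows from Theorem 4.1 and (2). For the second, normalize $y^T\Gamma y=1$, and set $a_i=y_i^2\sigma_i^2$ and $n=\lfloor1/\omega\rfloor$. The vector $(na_i)$ lies in $[0,1]^k$ and sums to $n$. It is thus a convex combination of indicators of $n$-element sets. Choose such a set $J$ at random with $\mathbb P(i\in J)=na_i$.

On the coordinates in $J$, let $z$ have the $n$-dimensional distribution of Theorem 5.1 with mean zero and variances $1/n$. Let the other coordinates be independent and uniform on $[-\gamma,\gamma]$. Then $z$ is orthounimodal, centered, and uncorrelated, with $\mathrm{Var}\,z_i=a_i+O(\gamma^2)>0$.

Set $\xi_i=\pm\sigma_iz_i/\sqrt{\mathrm{Var}\,z_i}$, using the sign of $y_i$ (either sign if $y_i=0$). The law of $\xi$ is in $\mathcal P_O$. As $\gamma\to0$, we have $y^T\xi\to\sum_{i\in J}z_i$ in $L^2$. By (20), $\Delta_O(y)\le1/(n+1)<\omega$. ■

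To attain the constant $c_*$, we add a third component. It has probability of order $1/k$, but it carries almost all of the variance of the individual errors.

*Theorem 5.3:* Let $\mu=0$ and $\Gamma=\sigma^2I$, and fix $\epsilon\in(0,1)$. Then,
$$\lim_{k\to\infty}k\,\Delta_O(\mathbf 1)=c_*,$$
$$c_*\le\liminf_{k\to\infty}k\,\Delta_{OC}(\mathbf 1)\le\limsup_{k\to\infty}k\,\Delta_{OC}(\mathbf 1)\le\frac12.$$

*Proof:* Corollary 4.1 gives $k\Delta_{OC}\ge k\Delta_O\ge c_k(1-2k^{-4/5})$, which tends to $c_*$.

For the converse, fix $\eta>0$ and let $a=-\epsilon$ and $b=1-\epsilon$. Take a nearly optimal quantizer in (3), replace its levels by the conditional means of its two cells, and then rescale and translate. This gives $Y=s-uE_1+vE_2$ and a threshold $t$ such that $\mathbb E[Y\mid Y\le t]=a$, $\mathbb E[Y\mid Y>t]=b$, and
$$D_0:=\mathbb E\big(Y-a1_{\{Y\le t\}}-b1_{\{Y>t\}}\big)^2\le2uv(c_*+\eta).$$
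For large $k$, let $\gamma=(k+1)/k$ and consider three exchangeable orthounimodal laws for $z$:

1) The uniform law on $K(0,\epsilon\gamma)$.
2) The uniform law on $K(\gamma,\epsilon\gamma)$.
3) The uniform law on the part of $K(mu,\,mu-s)$ in a uniformly chosen closed orthant with $m=\lfloor kv/(u+v)\rfloor$ positive directions.

By Lemma 5.1, $X=\mathbf 1^Tz$ has mean $a$ under the first law and $b$ under the second. Under both, $\mathrm{Var}\,X=O(k^{-2})$ and $\mathbb E\|z\|^2=O(k^{-1})$.

Under the third law, $X=s-\zeta_++\zeta_-$. With $n=k-m$, the slacks are independent and distributed as $mu\cdot\mathrm{Beta}(1,m)$ and $(mu-s)\cdot\mathrm{Beta}(1,n)$. Since $(mu-s)/n\to v$, the variable $X$ converges to $Y$ in law, with bounded fourth moments. Also,
$$\mathbb E\|z\|^2=(2mu^2+2nv^2)(1+o(1))=2uvk(1+o(1)).\tag{22}$$

Choose mixture weights $\pi_1,\pi_2,\pi_3$ satisfying $\sum_j\pi_j=1$, $\mathbb EX=0$, and $\mathbb EX^2=\mathbb E\|z\|^2$. In the unknowns $(\pi_1,\pi_2,k\pi_3)$, this linear system converges to
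$$\pi_1+\pi_2=1,\qquad a\pi_1+b\pi_2=0,\qquad a^2\pi_1+b^2\pi_2=2uv\,(k\pi_3).$$
The limit is nonsingular and has the positive solution $\big(1-\epsilon,\ \epsilon,\ \epsilon(1-\epsilon)/(2uv)\big)$. Hence, positive weights exist for large $k$. By exchangeability, the mixture is centered and uncorrelated, so a multiple of $z$ has its law in $\mathcal P_O$.

Let $A$ be the event that the second law is selected, or that the third is selected and $X>t$. Let $W=b$ on $A$ and $W=a$ otherwise. The convergence above gives
$$\mathbb E[(X-W)1_A]=o(1/k),\qquad\mathbb E[(X-W)1_{A^c}]=o(1/k),$$
$$\mathbb E(X-W)^2=\pi_3D_0+o(1/k).$$
Since $\mathbb EX=0$ and $\mathbb EW=\mathbb P(A)-\epsilon$, we obtain $\mathbb P(A)=\epsilon+o(1/k)$. It follows that
$$\mathrm{Var}\,X=\epsilon(1-\epsilon)\Big(1+\frac{D_0}{2uvk}\Big)+o(1/k),$$
$$\mathrm{CVaR}_\epsilon(X)\ge\mathrm{CVaR}_\epsilon\big(\mathbb E[X\mid1_A]\big)=1-\epsilon+o(1/k).$$
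By (4), $\limsup k\Delta_O\le D_0/(2uv)\le c_*+\eta$. Letting $\eta\to0$ proves the first claim.

For $\mathcal P_{OC}$, take $u=v=1/2$ and $s=t=1/2-\epsilon$, so that $D_0/(2uv)=1/2$. Replace the third law by the uniform law on $K(k/4+s,\,k/4)$. The probabilities (19) are then within constant factors of the hypergeometric probabilities $\binom km^2/\binom{2k}k$. Thus, any fixed deviation of $m/k$ from $1/2$ has exponentially small probability [17].

All conditional moments involved are at most polynomial in $k$. Conditioning on $m$ therefore gives the same convergence to $Y$, the same fourth moment bound, and (22). The rest of the argument is unchanged. The three polytopes are nested for large $k$, so the mixture has convex level sets. ■

## VI. CASE STUDY

We evaluate the bounds for $k=100$ wind power plants with uncorrelated errors, $\sigma=10$ MW, and $\epsilon=5\%$. All values come from the formulas above.

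### A. Mean at the Mode

| Information | Total down reserve (MW) | Source |
|---|---|---|
| Moments only | $435.89$ | (4) |
| $\alpha=k$ | at least $435.86$ | (6) |
| Orthounimodal, with or without convex level sets | between $433.72$ and $435.76$ | Theorems 4.1 and 5.1 |
| $\alpha=1$ | at most $409.61$ | (7) |

No method that is safe for all of $\mathcal P_{OC}$ can save more than $0.5\%$ here, whereas $\alpha=1$ saves at least $6\%$. More generally, (7) and Theorem 5.1 show that the exact $\alpha=1$ reserve is insufficient for some orthounimodal distribution with the same moments whenever $k\ge8$ and $\epsilon\le1/2$.

### B. Mean Away from the Mode

The largest savings in [5] occur when the mean is far from the mode. Let $\bar\mu=\sqrt3$ MW at each plant. Under $\alpha=1$, we have $\xi=UZ$, where $Z$ has mean $2\bar\mu\mathbf 1$ and covariance $3\sigma^2I-\bar\mu^2\mathbf 1\mathbf 1^T$. Then $\mathbf 1^TZ$ has zero variance, and the total error is uniform on $[0,200\sqrt3]$. The model concludes that a reserve of $200\sqrt3\approx346.4$ MW is never exceeded. However, Theorem 5.1 gives a distribution in $\mathcal P_{OC}$ with the same moments and a CVaR above $606$ MW.

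The violation probability is also affected. Apply the same construction with weight $0.15$ in place of $\epsilon$. The second component has a mean total above $410$ MW, and $\bar\nu<100$. By Chebyshev's inequality, the reserve $200\sqrt3$ is exceeded with probability at least $0.15-100/63.5^2>12\%$.

These examples do not contradict the theorems of [5], [9], [10], which assume joint $\alpha$-unimodality. They show that unimodal components do not justify $\alpha=1$, even when the components are uncorrelated and the joint density is orthounimodal with convex level sets.

## VII. CONCLUSIONS AND FUTURE WORK

We quantified the value of orthounimodality in individual DR-CVaR constraints. For uncorrelated errors with the mean at the mode, the saving is proportional, up to constants, to the largest variance share of a single error. For the total of $k$ such errors with equal variances, at a fixed risk level, it is $(c_*+o(1))/(2k)$ of the moment-only reserve. One second-order cone constraint attains this value asymptotically.

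With convex level sets, the sharp constant remains undetermined between $c_*$ and $1/2$. Corollary 4.1 allows arbitrary correlations, but our lower bounds do not, and matching examples for correlated errors remain to be found. Our examples are also dependent, so they do not limit the savings available from independence.
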